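# A Contrast Term Stabilizes Communication-Free Threshold Task Allocation with Travel Delays

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study robots that tour replenishing patches, never communicate, and decide when to leave a patch from what they have sensed since entering it. For a continuum of identical robots on a uniform ring of patches, we prove that every deterministic rule that accumulates evidence monotonically makes the steady allocation linearly unstable. We then determine, to first order, the deterministic rules that avoid instability on arbitrarily long tours at two or more workloads. Each is an efficiency threshold plus a contrast between the present density and the density on entry. For a logarithmic contrast above an explicit gain, we prove a global theorem for $N$ robots that have equal sweeping rates and use a random tie-break of size at most $N^{-1/2}$. From all starting positions and almost all initial densities, the long-run mean-square deviation from the steady allocation is almost surely $O(1/N)$. Inflows, tours, thresholds and travel times may differ, within fixed bounds. For large thresholds and teams, one such rule comes arbitrarily close to the least average backlog attainable by any centralized controller.

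## I. INTRODUCTION

A robot that serves several locations can schedule itself with very little machinery. It keeps a score for the present location, moves on when the score reaches a threshold, and starts afresh at the next one. Amorim, Santos, Park, Franci and Leonard [1] realize this scheme by coupling nonlinear opinion dynamics (NOD) [2] to the robot's motion. They argue that a team then needs no communication, since each robot senses what the others have done to the environment. Their theorems concern one robot and two tasks, and they examine teams in simulation.

We ask for which threshold rules the environment can replace communication. The obstacle is delay: a patch reveals that it is crowded only after it has been depleted, and a robot that leaves it reaches the next patch later still. We show that tuning a monotone rule cannot overcome this obstacle in a large uniform team, and that one additional term can.

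Threshold allocation has mainly been assessed by experiment and simulation [3], [4]. Evidence-accumulation models describe patch leaving by single foragers [5] and by foragers who share information [6]. NOD has been extended to many spatial tasks over a communication graph [7]. Guarantees without communication are known when agents sense every task's deficit and do not travel [8]. In population games, a standard model of task allocation [9], travel delays cause oscillations. Park [10] removes them in static contractive games by lowering the revision rate on the basis of the population state. Bus bunching [11] is a related instability, and it can be controlled by measuring headways [12]. We know of no earlier classification of stabilizing leaving rules, or global guarantee for finite teams of traveling threshold agents that sense only their own patch.

Several of our ingredients have precedents. The contrast term is a form of derivative action, which is known to aid learning in games [13], [14]. The proof for finite teams combines the product-form measures of insensitive queues [15], [16] with the volume argument behind Ruelle's entropy production inequality [17]. The logarithm of our reference density plays the role of a storage function for a counterclockwise system [18].

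The paper makes four contributions. First, we prove that deterministic monotone accumulators are linearly unstable in the continuum model of a uniform ring, for every travel time. Second, in the same model, we classify to first order the rules that have no growing mode on arbitrarily long tours at two workloads. Third, for contrast rules with sufficient gain, equal sweeping rates and a vanishing tie-break, we prove an $O(1/N)$ long-run bound for the nonlinear $N$-robot system. Fourth, we show that one of these rules is nearly optimal for large thresholds and teams, given only a lower bound on the inflows.

Section II sets up the model and Section III proves the three theorems. Section IV applies them to the controller of [1] and to optimal allocation. Section V discusses their limits.

## II. COUPLED LEAVING RULES AND PATCH DYNAMICS

### A. Patch Dynamics

We use a fluid version of the trash collection problem of [1], with $m\ge2$ patches and $N$ robots. Each robot sweeps at rate $v=M/N$, so $M$ is the total effort of the team. With $k_j$ robots in patch $j$, the trash density $R_j>0$ obeys

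$$\dot R_j=\lambda_j-n_jR_j,\qquad n_j=vk_j, \tag{1}$$

where $\lambda_j>0$ is the inflow. Each robot visits all the patches in a fixed cyclic order. Between patches it spends a positive travel time on a road and collects nothing.

### B. Leaving Rules

A robot that enters patch $j$ at time $t_0$ observes $r(a)=R_j(t_0+a)$. A *leaving rule* is a deterministic causal map from $r$ to a dwell time $\mathcal T[r]>0$. Let $T=\mathcal T[\bar R]$ be the dwell time at a constant density $\bar R$. We consider rules for which there is a finite signed measure $\mu$ on $[0,T]$, the *sensitivity* at $\bar R$, with

$$\frac{d}{d\varepsilon}\Big|_{\varepsilon=0}\mathcal T[\bar R+\varepsilon\rho]=\int\rho\,d\mu$$

for all smooth $\rho$. The rule is a *monotone accumulator* if $\mu$ is nonnegative, nonzero, and has no atom at $0$ or $T$. For such a rule, additional trash prolongs the visit.

At unit speed, the efficiency in [1] is

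$$q(a)=\frac{q_0+\int_0^a r}{a+\epsilon}. \tag{2}$$

If opinions are fast, the robot leaves when $q$ falls to the value $\theta$ at which its opinion passes a saddle node. Equivalently, it leaves when $\int_0^a(\theta-r)$ reaches $w=q_0-\theta\epsilon$.

More generally, a *contrast rule* leaves when the *evidence*

$$\int_0^a\psi(r(a'))\,da'-\beta\log\frac{r(a)}{r(0)} \tag{3}$$

first reaches a threshold $w>0$. Here $\psi$ is decreasing and $\beta\ge0$. The efficiency rule is the case $\psi(R)=\theta-R$, $\beta=0$. If $\psi(\bar R)>0$, implicit differentiation gives

$$\mu=\alpha\,da+\gamma(\delta_T-\delta_0), \tag{4}$$

with $\alpha=|\psi'(\bar R)|/\psi(\bar R)$ and $\gamma=\beta/(\bar R\psi(\bar R))$. The negative atom means that a richer first impression shortens the visit.

### C. Large Teams

Consider a continuum of identical robots on a common tour, with travel time $\tau_j$ from patch $j$ to patch $j+1$ (mod $m$). In a *steady allocation*, effort circulates at a constant rate $J$, with $n_j=JT_j$ and $n_jR_j=\lambda_j$.

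Perturb the density by $\rho_j$. Let the robots due to arrive and to leave at time $t$ be late by $\xi_j(t)$ and $\zeta_j(t)$. To first order the effort in the patch changes by $J(\zeta_j-\xi_j)$. With $\kappa_j=JR_j$, the linearized dynamics are

$$\begin{aligned}
\dot\rho_j&=-n_j\rho_j-\kappa_j(\zeta_j-\xi_j),\\
\zeta_j(t)&=\xi_j(t-T_j)+\int\rho_j(t-T_j+a)\,\mu_j(da),\\
\xi_{j+1}(t)&=\zeta_j(t-\tau_j).
\end{aligned}$$

We call the allocation *unstable* if this system has a growing mode, that is, a nonzero solution proportional to $e^{st}$ with $\operatorname{Re}s>0$. Put $\hat\mu_j(s)=\int e^{-s(T_j-a)}\mu_j(da)$ and

$$D_j=s+n_j+\kappa_j\hat\mu_j,\qquad E_j=(s+n_j)e^{-sT_j}+\kappa_j\hat\mu_j.$$

Eliminating $\rho_j$ gives $D_j\zeta_j=E_j\xi_j$. Growing modes therefore correspond to the roots with $\operatorname{Re}s>0$ of

$$\prod_jD_j(s)=e^{-s\sum_j\tau_j}\prod_jE_j(s). \tag{5}$$

On a *uniform ring*, all patches have the same density $\bar R$, workload $n$ and travel time $\tau$, and we drop the index $j$. Every choice of $m$, $n>0$ and $\tau>0$ occurs for suitable $\lambda$ and $M$.

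## III. ANALYSIS OF TEAM BEHAVIOR

Sections III-A and III-B identify the rules that can stabilize a large team. Section III-C proves that contrast rules do so globally.

### A. Instability of Monotone Rules

**Theorem III.1 (Instability for Every Travel Time).** On a uniform ring, the steady allocation of a monotone accumulator is unstable for all $m$, $n>0$ and $\tau>0$.

*Proof.* Let $\Pi=T+\tau$. Every zero of

$$\Delta(s)=D-e^{-s\tau}E=(s+n)(1-e^{-s\Pi})+\kappa\hat\mu(s)(1-e^{-s\tau})$$

solves (5). Define

$$\Delta^\#(s)=e^{-s\Pi}\Delta(-s)=(s-n)(1-e^{-s\Pi})-\kappa(1-e^{-s\tau})\int e^{-sa}\mu(da).$$

We have $\Delta^\#(n)<0$ and $\Delta^\#(x)\to\infty$ as $x\to\infty$. Hence $\Delta(-\sigma)=0$ for some $\sigma>n$. Also, $\Delta^\#$ has no zeros in some half-plane $\operatorname{Re}s\ge x_0$.

Since $\mu$ has no endpoint atoms, $\Delta(x)=x+n+o(1)$ and $\Delta^\#(x)=x-n+o(1)$. Thus

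$$x\log\frac{\Delta(x)}{\Delta^\#(x)}\longrightarrow2n. \tag{6}$$

Suppose there is no growing mode. Then the nonzero zeros $s_l$ of $\Delta$ satisfy $-x_0\le\operatorname{Re}s_l\le0$. Since $\Delta$ is entire of exponential type, $\sum|s_l|^{-2}<\infty$, and so $\sum|\operatorname{Re}(1/s_l)|<\infty$. Hadamard's factorization gives a real constant $c$ such that, for $x\ge2x_0$,

$$\log\left|\frac{\Delta(x)}{\Delta^\#(x)}\right|=cx+\sum_l\log\left|\frac{s_l-x}{s_l+x}\right|.$$

Each summand equals $\frac12\log(1+4x|\operatorname{Re}s_l|/|s_l+x|^2)$, and so lies between $0$ and $2x_0x/|s_l|^2$. By dominated convergence the sum is $o(x)$, so (6) forces $c=0$.

Keeping only the zero $-\sigma$ now shows that the limit in (6) is at least $2\sigma$. This contradicts $\sigma>n$. ∎

The feedback makes one mode decay faster than the natural rate $n$ of a patch. The proof shows that another mode must then grow.

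### B. Rules That Tolerate All Travel Times

**Theorem III.2 (Classification of Stabilizing Rules).**

1. Fix a leaving rule and a density $\bar R$. Suppose that, for each of two different workloads $n$, there are uniform rings with no growing mode and with arbitrarily long tour time $m(T+\tau)$. Then $\mu$ has the form (4) for some real $\alpha,\gamma$, and $\gamma n\ge\alpha$ for both workloads.
2. Consider any steady allocation in which each $\mu_j$ has the form (4) with $\alpha_j\ge0$. If $\gamma_jn_j\ge\alpha_j$ for all $j$, there is no growing mode. If $\gamma_jn_j<\alpha_j$ for all $j$, the allocation is unstable.

*Proof.* 1) Fix one of the workloads. We first show that $|E|\le|D|$ on the imaginary axis. If not, there is a closed disc centered at some $\mathrm i\omega_0$ on which $E/D=e^{\ell}$, with $\ell$ analytic and $\operatorname{Re}\ell>0$. After passing to a subsequence of the rings, one of two cases holds.

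Suppose $\tau\to\infty$. Let $k$ be the integer nearest to $\omega_0\tau/2\pi$. For large $\tau$, the map $s\mapsto(2\pi\mathrm ik+\ell(s))/\tau$ sends the disc into itself. A fixed point solves (5) and has positive real part.

Suppose instead that $\tau\to\tau_0<\infty$ and $m\to\infty$. The function $L=e^{-s\tau_0}E/D$ has modulus above one near $\mathrm i\omega_0$ and tends to zero along the positive real axis. Hence $|L(s_0)|=1$ at some $s_0$ with $\operatorname{Re}s_0>0$. Choose $m$th roots of unity converging to $L(s_0)$. By Hurwitz's theorem, $e^{-s\tau}E/D$ eventually attains them near $s_0$, which gives roots of (5).

Both cases contradict the hypothesis, so $|E|\le|D|$ on the axis. Now define

$$P(\omega)=\int\cos\big(\omega(a-\tfrac T2)\big)\mu(da),\qquad Q(\omega)=\int\sin\big(\omega(a-\tfrac T2)\big)\mu(da).$$

Since $\hat\mu(\mathrm i\omega)=e^{-\mathrm i\omega T/2}(P+\mathrm iQ)$, expansion gives

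$$|D(\mathrm i\omega)|^2-|E(\mathrm i\omega)|^2=4\kappa\sin(\omega T/2)\,(nQ-\omega P). \tag{7}$$

The left side is nonnegative, so $nQ-\omega P$ vanishes wherever the sine changes sign. Therefore $(nQ-\omega P)/\sin(\omega T/2)$ is an even entire function.

Its numerator is $O((1+|\omega|)e^{T|\operatorname{Im}\omega|/2})$. On the boundaries of the squares centered at $0$ with half-side $(2k+1)\pi/T$, its denominator has modulus at least $e^{T|\operatorname{Im}\omega|/2}/4$. By Cauchy's estimates the quotient is a polynomial of degree at most one. Being even, it is constant.

This holds for two values of $n$. Hence $Q=2\gamma\sin(\omega T/2)$ and $\omega P=2\alpha\sin(\omega T/2)$ for some constants $\alpha,\gamma$. Uniqueness of Fourier transforms gives (4). Identity (7) becomes

$$|D|^2-|E|^2=8\kappa(\gamma n-\alpha)\sin^2(\omega T/2), \tag{8}$$

so $\gamma n\ge\alpha$.

2) For $\mu$ as in (4), $\hat\mu=(1-e^{-sT})(\gamma+\alpha/s)$. It follows that $D=(s+n)(1-e^{-sT})Z$ and $E=(s+n)(1-e^{-sT})(Z-1)$, where

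$$Z=\frac1{1-e^{-sT}}+\frac\kappa n\left(\frac\alpha s+\frac{\gamma n-\alpha}{s+n}\right).$$

If $\gamma n\ge\alpha\ge0$ and $\operatorname{Re}s>0$, then $\operatorname{Re}Z>\frac12$, so $|E|<|D|$. When this holds in every patch, (5) has no root with $\operatorname{Re}s>0$.

Now let $\gamma_jn_j<\alpha_j$ for all $j$. Put $\Pi=\sum_j(T_j+\tau_j)$ and $L=e^{-s\sum\tau_j}\prod E_j/D_j$. As $|s|\to\infty$ in the strip $|\operatorname{Re}s|\le1$, we have $L=e^{-s\Pi+\ell(s)}$ with $\ell,\ell'\to0$. So $|L|$ is strictly decreasing in $\operatorname{Re}s$ far up the strip. By Rouché's theorem, $L=1$ at points $s_k=2\pi\mathrm ik/\Pi+o(1)$.

Let $\omega_k=\operatorname{Im}s_k$. Since $0<T_1<\Pi$, $\sin(\omega_kT_1/2)$ cannot vanish for two consecutive large $k$. When it is nonzero, (8) gives $|L(\mathrm i\omega_k)|>1=|L(s_k)|$, and hence $\operatorname{Re}s_k>0$. ∎

For a contrast rule, the condition $\gamma_jn_j\ge\alpha_j$ reads $\beta\lambda_j\ge R_j^2|\psi'(R_j)|$. We show next that the same inequality, imposed strictly at every density, controls the nonlinear dynamics of a finite team.

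### C. Global Behavior of Finite Teams

We return to (1), with all robots using the evidence (3), and assume the following.

- **(A1)** Robot $i$ has its own cyclic order, its own travel times $\tau_{ij}\in(0,\tau_+]$, and its own nominal threshold $w_i\in[w_-,w_+]\subset(0,\infty)$. We write $\tau_i=\sum_j\tau_{ij}$.
- **(A2)** The threshold $W$ of each visit is drawn independently from $[w_i,w_i+N^{-1/2}]$, with density proportional to $\exp(-N^{3/4}W)$.
- **(A3)** $\psi\in C^1(0,\infty)$, $\psi>0>\psi'$, and $\beta\lambda_j>R^2|\psi'(R)|$ for all $j$ and all $R>0$.

Some tie-break is needed, because identical deterministic robots that start together never separate. At time zero each robot is either beginning a visit or at an arbitrary point of a road. The letter $C$ denotes positive constants that depend only on $m,M,\lambda,\psi,\beta,w_\pm,\tau_+$.

The evidence of every robot in patch $j$ changes at the same rate

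$$c_j=\psi(R_j)-\beta\frac{\dot R_j}{R_j}=\psi(R_j)-\frac{\beta\lambda_j}{R_j}+\beta vk_j, \tag{9}$$

which may be negative. By (A3), $g_j:=\partial c_j/\partial R_j=\psi'(R_j)+\beta\lambda_j/R_j^2$ is positive.

If the densities were frozen at $R$ and the thresholds were nominal, the average effort in patch $j$ would be

$$\bar n_j(R)=v\sum_i\frac{w_i/\psi(R_j)}{\tau_i+w_iS},\qquad S=\sum_l\frac1{\psi(R_l)}.$$

**Lemma III.3 (Steady Allocation).** The equations $\bar n_j(R)=\lambda_j/R_j$ have a unique solution $R^*$, and $1/C\le R_j^*\le C$. For $R$ in a fixed compact subset of $(0,\infty)^m$,

$$|R-R^*|\le C\max_j|\bar n_j(R)-\lambda_j/R_j|, \tag{10}$$

where $C$ may also depend on that subset.

*Proof.* The equations say that, for some $\nu>0$,

$$\frac{\lambda_j\psi(R_j)}{R_j}=\nu\ \text{ for all }j,\qquad\sum_j\frac{\lambda_j}{R_j}=v\sum_i\frac{w_iS}{\tau_i+w_iS}. \tag{11}$$

The first condition makes each $R_j$ a continuous function of $\nu$ that decreases from $\infty$ to $0$. In the second, the left side then increases from $0$ to $\infty$, while the right side is positive and decreasing. So there is exactly one solution.

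The right side is at most $M$, so $R_j^*\ge\lambda_j/M$. This bounds $S$, and hence the right side, from below. Thus some $R_j^*$ is at most $C$. It follows that $\nu\ge1/C$, and that all $R_j^*\le C$.

In the variables $x_j=-\log\psi(R_j)$, the map $\bar n$ is the gradient of the convex function $v\sum_i\log(\tau_i+w_i\sum_le^{x_l})$. Therefore

$$\sum_j(x_j-x_j^*)\Big(\bar n_j(R)-\frac{\lambda_j}{R_j}\Big)\ge\sum_j(x_j-x_j^*)\Big(\frac{\lambda_j}{R_j^*}-\frac{\lambda_j}{R_j}\Big)\ge\frac{|R-R^*|^2}C,$$

which gives (10). ∎

**Lemma III.4 (No Patch Is Neglected).** There are positive constants $R_\pm,T_+$, independent of $N$ and of the initial state, and a nonrandom time $t_1$ such that for all $t\ge t_1$ and all $j$,

$$R_-<R_j(t)<R_+,$$

no visit in progress lasts longer than $T_+$, and $\int_t^{t+T_+}c_j>0$. The time $t_1$ can be chosen uniformly for $R(0)$ in a compact subset of $(0,\infty)^m$.

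*Proof.* Let $R_-=\min_j\lambda_j/(2M)$. Since $n_j\le M$, we have $R_j(t)>R_-$ for $t\ge1/M$. At all times, $R_j\ge r_0:=\min(R_-,\min_lR_l(0))$.

We claim that for each $r\in(0,R_-]$ there are $C_r$, $K_r\ge e$ and $\varrho_r<1$ with the following property. Let $K\ge K_r$, and let $I$ be an interval of length $C_r\log K$ on which all densities lie in $[r,K]$. If every visit meeting $I$ began at a density of at least $r$, then all densities are at most $\varrho_rK$ at the end of $I$.

To prove this, split $I$ into $B=2m+2$ blocks of equal length $L$, taking $C_r$ large enough that $L>\tau_+$. Put $\varepsilon=M/(2mB)$. Suppose robots of total effort at least $\varepsilon$ stay in patch $j$ throughout a block. From time $\varepsilon^{-1}\log K$ into the block onward, $R_j\le R':=1+\lambda_j/\varepsilon$. At the end of the block, the evidence of these robots is therefore at least

$$(L-\varepsilon^{-1}\log K)\psi(R')-\beta\log(R'/r).$$

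For large $C_r$ this exceeds $w_++1$, which is impossible.

Summing over blocks and patches, robots of total effort at least $M/2$ arrive or depart in every block. Each of them completes a visit to every patch within $I$. By (9), such a visit lasts at least $w_-/(\psi(r)+\beta M)$. Hence $\int_In_j\ge\delta_r$ for some $\delta_r>0$. By (1), $R_j\le e^{-\delta_r}K+\lambda_jC_r\log K$ at the end of $I$. This proves the claim for large $K_r$.

Now take $r=r_0$, and take $K\ge K_r$ so large that no density can reach $K$ by time $C_r\log K$. This is possible because $\dot R_j\le\lambda_j$. The claim rules out a first time at which a density reaches $K$. By (3), every visit then lasts at most

$$\frac{w_++1+\beta\log(K/r_0)}{\psi(K)}.$$

After a bounded time the claim therefore applies with $r=R_-$. Finitely many applications bring the upper bound below $R_+:=K_{R_-}$. Define $T_+$ by the last display, with $(R_-,R_+)$ in place of $(r_0,K)$. Once the earlier visits have ended, all the assertions hold. ∎

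Let the state $X$ list $R$, the patch or road occupied by each robot, and numbers $y_i>0$. On a road, $y_i\le\tau_{ij}$ is the remaining travel time. In a patch, $y_i$ is the threshold minus the evidence. Then $X$ is a Markov process. Between *events*, meaning arrivals and departures, it follows the vector field $V$ given by (1), with $\dot y_i=-1$ on roads and $\dot y_i=-c_j$ in patch $j$. Define

$$\Omega=\{X:\ R_-<R_j<R_+\ \text{ and }\ c_j>-\beta v\ \text{ for all }j\}.$$

In the next two lemmas, $R(0)$ is uniformly distributed on a compact box in $(0,\infty)^m$, independently of the thresholds. Absolute continuity refers to Lebesgue measure in the continuous coordinates.

**Lemma III.5 (Entry into $\Omega$).** There is a time $t_2$ such that the law of $X(t_2)$ is absolutely continuous and, almost surely, $X(t)\in\Omega$ for all $t\ge t_2$.

*Proof.* Fix $t>\tau_+$. Fix also the number of departures of each robot up to time $t$, and the set of robots that are in patches at time $t$. There are countably many such choices. Let $\mathbf d$ list the departure times, $\mathbf y$ the values $y_i(t)$ of the robots in patches, and $\mathbf W$ the thresholds drawn so far.

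The vector $\mathbf d$ determines the arrival times. By (1), the path of $R$ is a locally Lipschitz function of $(R(0),\mathbf d)$. Each threshold is either the evidence at a departure, or the evidence at time $t$ plus $y_i(t)$. So $(R(0),\mathbf W)$ is a locally Lipschitz function of $(R(0),\mathbf d,\mathbf y)$, and the two vectors have the same dimension.

Such a function maps null sets to null sets. Since $(R(0),\mathbf W)$ has an absolutely continuous law, so does $(R(0),\mathbf d,\mathbf y)$. In particular, almost surely no two departures coincide.

Given $\mathbf d$, each $R_j(t)$ is a strictly increasing affine function of $R_j(0)$. The remaining travel times are translates of distinct entries of $\mathbf d$. Hence the law of $X(t)$ is absolutely continuous.

Between events, $c_j\le0$ implies $\dot R_j>0$ by (9), and so $\dot c_j=g_j\dot R_j>0$. Thus $c_j$ cannot fall to $-\beta v$ between events. For the same reason, if $c_j(t^-)\le0$ then evidence was decreasing just before $t$, and no robot leaves patch $j$ at $t$.

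A single departure therefore lowers a positive value of $c_j$ by $\beta v$, while arrivals raise $c_j$. So the inequality $c_j>-\beta v$ persists once it holds. By Lemma III.4 it holds at some time in $[t_1,t_1+T_+]$. Take $t_2=t_1+T_++\tau_+$. ∎

The next lemma is the central step. We construct a finite volume on $\Omega$ that the dynamics expand at a rate of at least $N|\dot R|^2/C-C$. A finite volume cannot expand forever.

**Lemma III.6 (Volume Bound).** Almost surely,

$$\limsup_{t\to\infty}\frac1t\int_0^t|\dot R|^2\,ds\le\frac CN.$$

*Proof.* By Lemma III.4, $|\dot R|\le C$ eventually, so we may assume that $N$ is large.

*Step 1: the reference density.* Let $F=\Gamma'/\Gamma$, where $\Gamma$ is the gamma function. Regard $c_j$ as a function of $(k_j,R_j)$, and define

$$G_j(k,R)=\frac{e^{U_j(R)}(\beta v)^{-k}}{\Gamma\big(1+c_j(k,R)/(\beta v)\big)},\qquad U_j'=\frac{g_j}{\beta v}F\Big(1+\frac{\psi}{\beta v}\Big).$$

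The recursion for $\Gamma$ gives

$$c_j(k,R)\,G_j(k,R)=G_j(k-1,R)\qquad\text{when }c_j(k,R)>0. \tag{12}$$

Let $\phi_i(y)=\exp(-N^{3/4}(y-w_i)^+)$ and $h_i=-\phi_i'/\phi_i\in[0,N^{3/4}]$. If $f_i$ is the probability density in (A2) and $p=1-e^{-N^{1/4}}$, then $pf_i\le h_i\phi_i$. Set

$$\pi(X)=\prod_jG_j(k_j,R_j)\prod_{i\text{ in a patch}}\phi_i(y_i).$$

This function is positive and integrable on $\Omega$.

*Step 2: the expansion rate.* Write $c_j=c_j^+-c_j^-$, and write $i\in j$ when robot $i$ is in patch $j$. Differentiation gives $\operatorname{div}(\pi V)/\pi=\Xi+H$, where

$$H=\sum_j\sum_{i\in j}c_j^+h_i,\qquad\Xi=\sum_j\Big(\dot R_j\,\partial_R\log G_j-n_j-\sum_{i\in j}c_j^-h_i\Big).$$

On $\Omega$, both $\psi(R_j)$ and $c_j$ are at most $\bar c=\psi(R_-)+\beta M$. Using $F'(x)\ge1/x$ and $\psi(R_j)-c_j=\beta\dot R_j/R_j$, we obtain

$$\begin{aligned}
\dot R_j\,\partial_R\log G_j&=\frac{g_j\dot R_j}{\beta v}\Big[F\Big(1+\frac{\psi(R_j)}{\beta v}\Big)-F\Big(1+\frac{c_j}{\beta v}\Big)\Big]\\
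&\ge\frac{g_j\dot R_j^2}{vR_j(\beta v+\bar c)}\ \ge\ \frac NC\dot R_j^2.
\end{aligned}$$

If $c_j<0$, then $c_j^-<\beta v$, and $\dot R_j\ge1/C$ by (9). In that case $\sum_{i\in j}c_j^-h_i\le\beta MN^{3/4}\le CN^{3/4}\dot R_j^2$. For large $N$ we conclude that

$$\Xi\ge\frac NC|\dot R|^2-M\qquad\text{on }\Omega. \tag{13}$$

*Step 3: the volume inequality.* Start the process from the finite measure $\pi\,dX$ on $\Omega$, and denote the resulting measure on paths by $\mathbb P_\pi$. Let $A(t)$ count the arrivals up to time $t$. Give each path the weight

$$Y_t=p^{A(t)}\exp\int_0^t\Xi(X(s))\,ds$$

until it leaves $\Omega$, and the weight $0$ afterward. We claim that

$$\int Y_t\,d\mathbb P_\pi\le\int_\Omega\pi\,dX. \tag{14}$$

Consider the weighted law of $X(t)$, restricted to paths with at most $\ell$ events. We show by induction that it has a density $\sigma_\ell\pi$, with $\sigma_\ell\le1$ along almost every trajectory of $V$. The induction starts from $\sigma_{-1}=0$. The law at stage $\ell$ is obtained by transporting three inputs along $V$.

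- *The initial measure* gives the value $\sigma_\ell=1$ at $t=0$.
- *A departure* of robot $i$ from patch $j$ carries the flux $\sigma_{\ell-1}\pi c_j$ through the face $y_i=0$. This flux enters the start of the next road at unit speed, and each state there has one predecessor. By (12) and $\phi_i(0)=1$, the entering value of $\sigma_\ell$ equals the exiting value of $\sigma_{\ell-1}$.
- *An arrival* of robot $i$ in patch $j$ is a source in the interior. For a state $X$ with $i\in j$, let $X^i$ be the state with robot $i$ moved back to the end of its previous road. If $c_j(X)\le0$, then $X^i$ violates the constraint $c_j>-\beta v$ and contributes nothing. Otherwise $\pi(X^i)=\pi(X)c_j/\phi_i$ by (12), and the weighted source is $p f_i\,\sigma_{\ell-1}(X^i)\pi(X^i)\le c_j^+h_i\,\pi(X)$.

Nothing enters through the rest of the boundary of $\Omega$. The fluxes through the faces $y_i=0$ are absolutely continuous in time and in the other coordinates, so simultaneous events have measure zero. Along trajectories, the weighted transport equation now gives

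$$\frac{d\sigma_\ell}{dt}\le\Big(\Xi-\frac{\operatorname{div}(\pi V)}\pi\Big)\sigma_\ell+H=H(1-\sigma_\ell).$$

All entering values are at most one, so $\sigma_\ell\le1$. Letting $\ell\to\infty$ proves (14).

*Step 4: conclusion.* Inside $\Omega$ a complete visit lasts at least $w_-/\bar c$, so $A(t)\le CN(1+t)$. Also $N|\log p|\le C$. On paths that stay in $\Omega$, (13) gives

$$\log Y_t\ge\frac NC\int_0^t|\dot R|^2ds-C(1+t).$$

By (14), Markov's inequality and the Borel–Cantelli lemma, $\mathbb P_\pi$-almost every path has $Y_t\le e^t$ for all large integers $t$. So the paths that stay in $\Omega$ and violate the asserted bound form a $\mathbb P_\pi$-null set.

Since $\pi>0$, this set is null for every absolutely continuous initial law on $\Omega$. Lemma III.5 and the Markov property at $t_2$ finish the proof. ∎

It remains to show that slowly varying densities must be close to $R^*$.

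**Lemma III.7 (Averaging).** Write $\langle s\rangle=1+|s|$. Along every path, for all $t\ge t_1$,

$$|R(t)-R^*|\le C\left(N^{-1/2}+\frac1{\langle t-t_1\rangle}+\int_{t_1}^\infty\frac{|\dot R(s)|}{\langle s-t\rangle^2}\,ds\right).$$

*Proof.* Fix $t$. Put $T_{ij}=w_i/\psi(R_j(t))$ and $\Pi_i=\tau_i+\sum_jT_{ij}$. All $\Pi_i$ lie in a fixed interval $[\Pi_-,\Pi_+]\subset(0,\infty)$. Choose a real Schwartz function $\mathcal K$ with integral one and with Fourier transform supported in $(-2\pi/\Pi_+,2\pi/\Pi_+)$. Poisson summation gives

$$\sum_{k\in\mathbb Z}\mathcal K(x+k\Pi_i)=1/\Pi_i\qquad\text{for all }x\text{ and }i. \tag{15}$$

For $s\ge t_1$, define a phase $\vartheta_i(s)$ with $\vartheta_i(t)=0$. Let $\dot\vartheta_i=1$ on roads, and let $\dot\vartheta_i=T_{ij}c_j/W$ during a visit to patch $j$ with threshold $W$. Every complete visit to $j$ advances the phase by exactly $T_{ij}$, and every tour advances it by $\Pi_i$. By (9) and (A2),

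$$|\dot\vartheta_i(s)-1|\le Ce(s),\qquad e(s):=N^{-1/2}+|\dot R(s)|+|R(s)-R(t)|.$$

Tours take bounded time and $\dot\vartheta_i$ is bounded, so $\operatorname{sign}(s-t)\,\vartheta_i(s)\ge|s-t|/C-C$. The mean value theorem then gives

$$\big|\mathcal K(\vartheta_i(s))\dot\vartheta_i(s)-\mathcal K(s-t)\big|\le\frac C{\langle s-t\rangle^4}\Big(e(s)+\Big|\int_t^se\Big|\Big). \tag{16}$$

Let $\chi_{ij}(s)$ indicate that robot $i$ is in patch $j$. Over a complete visit, $\mathcal K(\vartheta_i)\dot\vartheta_i$ integrates to the integral of $\mathcal K$ over an interval of length $T_{ij}$, even if the phase is not monotone. Successive visits give translates of this interval by $\Pi_i$. By (15),

$$\int_{t_1}^\infty\mathcal K(\vartheta_i)\dot\vartheta_i\chi_{ij}\,ds=\frac{T_{ij}}{\Pi_i}+O\big(\langle t-t_1\rangle^{-1}\big),$$

where the error accounts for the translates cut off at $t_1$.

Multiply by $v$, sum over $i$, and apply (16). We have $v\sum_iT_{ij}/\Pi_i=\bar n_j(R(t))$. By (1), $v\sum_i\chi_{ij}(s)=n_j(s)=\lambda_j/R_j(t)+O(e(s))$. Exchanging the order of integration in the error term gives

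$$\Big|\bar n_j(R(t))-\frac{\lambda_j}{R_j(t)}\Big|\le\frac C{\langle t-t_1\rangle}+C\int_{t_1}^\infty\frac{e(s)}{\langle s-t\rangle^3}\,ds.$$

Finally, bound $|R(s)-R(t)|$ by $\big|\int_t^s|\dot R|\big|$, exchange the order once more, and use (10). ∎

**Theorem III.8 (Global Allocation Without Communication).** Assume (A1)–(A3), and let $n_j^*=\lambda_j/R_j^*$. For every $N$, all starting positions of the robots, and Lebesgue-almost every $R(0)\in(0,\infty)^m$, almost surely

$$\limsup_{t\to\infty}\frac1t\int_0^t\big(|R-R^*|^2+|n-n^*|^2\big)\,ds\le\frac CN.$$

The constant does not depend on $N$ or on the initial state.

*Proof.* Apply Lemma III.6 to a sequence of boxes exhausting $(0,\infty)^m$. By Fubini's theorem, its conclusion holds almost surely for almost every $R(0)$.

Square the bound in Lemma III.7, apply the Cauchy–Schwarz inequality to its integral, and integrate over $[t_1,t]$. Since $\dot R$ is bounded,

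$$\int_{t_1}^t|R-R^*|^2ds\le C\Big(\frac tN+\int_{t_1}^t|\dot R|^2ds+\log(2+t)\Big).$$

This proves the bound for $R$. The bound for $n$ follows from $n_j=(\lambda_j-\dot R_j)/R_j$. ∎

The theorem covers a team that starts as a single cluster. The required gain $\beta$ does not depend on the travel times, the thresholds or the size of the team.

## IV. APPLICATIONS TO TASK ALLOCATION

*a) Limits of Attention Tuning.* Theorem III.1 does not require fast opinions. Let a robot enter each patch with opinion $z_0$ and run

$$\dot z=-dz+u\tanh z+b(q),$$

with $q$ as in (2) and $b'>0$, as in [1]. Let it leave when $z$ first falls to a level $z_c<z_0$, with $\dot z(T)<0$ at the steady density. The subsequent switching motion counts as travel time. By variation of constants, $\mu$ has the density

$$\frac1{|\dot z(T)|}\int_a^T\exp\Big(\int_{a'}^T(u\operatorname{sech}^2z-d)\Big)\frac{b'(q(a'))}{a'+\epsilon}\,da',$$

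which is positive for $a<T$. The rule is therefore a monotone accumulator, and no choice of attention $u$ or damping $d$ stabilizes a large team on a uniform ring. This does not conflict with the declustering simulated in [1], which is driven by collision avoidance, an effect absent from (1).

*b) A Repair of the Efficiency Rule.* Add $\beta\log(r(a)/r(0))$ to the numerator of (2). With fast opinions, the result is the contrast rule with $\psi(R)=\theta-R$.

To keep $\psi$ positive, saturate the density credited in the integral in (2). Choose $R_1\in[2\theta/3,\theta)$, put $\delta=\theta-R_1$, and use $\psi(R)=\delta e^{-(R-R_1)/\delta}$ for $R\ge R_1$. Then $R^2|\psi'(R)|<\theta^2$ for all $R$. Under (A1) and (A2), Theorem III.8 applies whenever $\beta\ge\theta^2/\min_j\lambda_j$.

*c) Nearly Optimal Allocation.* The function $\psi$ selects the allocation, and the contrast term stabilizes it without moving it. Put $\Lambda=(\sum_j\sqrt{\lambda_j})^2$.

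**Corollary IV.1 (Comparison with Centralized Control).** Every control of (1) with $n_j\ge0$ and $\sum_jn_j\le M$ satisfies

$$\liminf_{t\to\infty}\frac1t\int_0^t\sum_jR_j\,ds\ge\frac\Lambda M.$$

Assume (A1) and (A2), and take $\psi(R)=1/R$ and $\beta>1/\min_j\lambda_j$. Then for all starting positions and almost every $R(0)$, almost surely

$$\limsup_{t\to\infty}\frac1t\int_0^t\sum_jR_j\,ds\le\frac\Lambda M+\max_i\frac{\tau_i}{w_i}+\frac C{\sqrt N}.$$

*Proof.* Divide (1) by $R_j$ and integrate. Since $R_j$ grows at most linearly, $\int_0^t\sum_j\lambda_j/R_j\le Mt+O(\log t)$. The Cauchy–Schwarz inequality gives

$$\Lambda t^2\le\int_0^t\sum_jR_j\,ds\ \int_0^t\sum_j\frac{\lambda_j}{R_j}\,ds,$$

which proves the lower bound.

For $\psi=1/R$, assumption (A3) is exactly $\beta\lambda_j>1$ for all $j$. In (11) we have $R_j^*=\sqrt{\lambda_j/\nu}$ and $S=\sum_jR_j^*$, so $\sum_j\lambda_j/R_j^*=\Lambda/S$. With $\eta=\max_i\tau_i/w_i$, the second equation of (11) gives

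$$\frac\Lambda S\ge\frac{MS}{S+\eta}\ge M\Big(1-\frac\eta S\Big).$$

Hence $S\le\Lambda/M+\eta$. Theorem III.8 and the Cauchy–Schwarz inequality complete the proof. ∎

Choosing first the thresholds and then $N$ large makes the gap arbitrarily small. The benchmark may know all inflows and move effort instantly, whereas the robots need only a lower bound on the inflows to set $\beta$. For equal inflows $\lambda$, the gain condition matches the linear stability boundary: by Theorem III.2, the large-team allocation is unstable whenever $\beta\lambda<1$.

## V. DISCUSSION AND FINAL REMARKS

In the model studied here, the environment carries enough information to allocate a traveling team, but monotone accumulation of that information is destabilizing. To first order, comparing the present density with the density on entry is the only deterministic correction that tolerates all travel times at more than one workload. With sufficient gain and a small tie-break, it also works globally for finite teams.

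Theorems III.1 and III.2 concern linear stability, and they do not cover strongly randomized rules or rules that remember earlier visits. Theorem III.8 assumes equal sweeping rates, a common $\psi$ and $\beta$, exact sensing of density, and no collisions. It bounds long-run averages and does not estimate the length of the transient. Unequal sweeping rates and discrete, noisy pickups are the natural next cases.
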